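# Beyond the Right-Half-Plane Zero: Exact Small-Signal $\mathcal H_\infty$ Limits for Non-Minimum-Phase AUVs and Mechanical Systems with Bounded Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the smallest small-signal $\mathcal L_2$ gain from disturbance to tracking error that any causal controller can attain on a nonlinear non-minimum-phase plant of relative degree two, such as a torpedo-type AUV in an ocean current. The plant is square and may be time-varying. Its linearised zero dynamics are hyperbolic and stabilisable through the output, and its inputs are limited in amplitude but not in rate. The optimum $\gamma_*$ is given by a linear program over convex functions, which differs from the $\mathcal H_\infty$ matrix inequality by one term. This term comes from forces quadratic in velocity and does not vanish with the disturbance amplitude. An oscillatory state feedback attains every level above $\gamma_*$.

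Suppose the disturbance reaches every unstable zero. Then $\gamma_*$ tends to zero with growing actuator authority $\Lambda$ if and only if a Gramian condition holds, which for time-invariant plants is a sign test at each unstable zero. Under that condition, $\gamma_*$ is strictly below the optimum $\gamma_{\rm lin}$ of the linearisation for every $\Lambda>0$, and $\gamma_*^{-2}-\gamma_{\rm lin}^{-2}$ is of exact order $\Lambda^2$. For an AUV in level cruise, the optimum reduces to a maximum over one direction in the plane.

## 1. Introduction

### 1.1 Motivation

A rudder that turns an autonomous underwater vehicle (AUV) to starboard first pushes its hull to port, and the stern plane acts likewise in depth. Position is therefore a non-minimum-phase output. Sabouri [1] rejects currents on such a vehicle with an observer, a relative-velocity feedforward and an LPV-$\mathcal H_\infty$ correction. That work certifies one controller on an embedded model, and its simulations point to actuator authority as the practical limit. It leaves a basic question open. How small can *any* controller make the error caused by a current, and is the limit set by the zeros or by the actuators?

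For small currents, linear theory answers that the zeros alone set the limit. This paper shows that the answer is different for the nonlinear plant, even for infinitesimal currents.

The reason is a scaling. An oscillation of amplitude $\delta$, executed at acceleration $\Lambda$, has velocity of order $\sqrt{\Lambda\delta}$. Forces quadratic in velocity are then of order $\Lambda\delta$, the same order in $\delta$ as the linear terms. Their mean acts on the unstable zero dynamics as an additional input.

### 1.2 Present study

Non-minimum-phase marine vehicles have been controlled by changing the output [4,5] and by backstepping in polar or spherical coordinates [1–3]. These designs give no lower bound valid for all controllers.

For linear plants, unstable zeros bound the achievable attenuation [7], and nonlinear or time-varying controllers do not improve the $\mathcal H_\infty$ optimum [8]. For nonlinear plants under smooth feedback, the local optimum is that of the linearisation [9]. Nonlinear counterparts of the zero limitation are known for cheap control [10], reference tracking [11] and $\mathcal L_2$ attenuation [12]. Almost disturbance decoupling has been obtained when the disturbance does not reach the unstable zero dynamics [13]. The normal forms in [10–13] have internal dynamics driven by the output and not by its rate. Vehicles generally do not have this form.

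That fast oscillations produce mean forces through quadratic velocity terms is classical [14]. It has been used to track trajectories [15] and to stabilise mechanisms with moving constraints [16]. Recently, Wang, Tan and Pu [17] stabilised unstable internal dynamics by dither in a relative-degree-one example, where the required amplitude limits the accuracy. The mechanism used here is the one in [14–16]. What appears to be new is the exact optimum under input limits, with a converse covering every causal controller.

### 1.3 Objectives and contributions

The results concern square plants of relative degree two, with hyperbolic and stabilisable zero dynamics, instantaneous bounded inputs and small disturbances.

First, Theorem 1 characterises the optimal gain exactly and gives a state feedback that approaches it.

Second, Theorem 2 gives a break-even law between the zeros and the actuators. When the disturbance reaches every unstable zero, it also gives a necessary and sufficient condition for the zero limitation to disappear as authority grows.

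Third, Theorem 3 shows that under this condition the error is $O(1/\Lambda)$ on a ball of disturbances that does not shrink with $\Lambda$.

Finally, Theorem 4 evaluates the optimum for a vehicle of the class in [1] in level cruise.

**Table 1.** Borrowed tools and new results.

| Borrowed | Proved here |
|---|---|
| Mean forces from oscillations [14–16] | Exact price of a mean force under input limits |
| Periodic averaging in optimal control [19]; nonanticipating strategies [20] | Converse for all causal controllers |
| Conjugate Lyapunov functions [21] | Linear program for the optimal gain |
| Eigenvector test for positive controllability [18] | Criterion for vanishing gain, with rate $1/\Lambda$ |

### 1.4 Paper organisation

Section 2 describes the plant and the problem, Section 3 states the results, and Section 4 gives the controller. Section 5 discusses an example and the scope of the results, and Section 6 concludes. The longer proofs are in Appendix A.

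## 2. System Description and Problem Formulation

Throughout, $c$ and $C$ are positive constants that may change from line to line. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are taken in time.

### 2.1 5-DOF underactuated AUV system description

As in [1], let $p$ be the position, $(\theta,\psi)$ the pitch and yaw angles, $R(\theta,\psi)$ the rotation matrix, and $\nu=(u,v,w,q,r)$ the body velocity. Then

$$\dot p=R\,(u,v,w)^\top,\qquad \dot\theta=q,\qquad \dot\psi=r/\cos\theta,$$
$$\dot\nu=f(\nu_r,\theta)+(g_u\tau_u,\ \epsilon_r\tau_r,\ \epsilon_q\tau_q,\ g_q\tau_q,\ g_r\tau_r)^\top. \tag{1}$$

Here $g_u,g_q,g_r>0$. The relative velocity is $\nu_r=\nu-(R^\top d,0,0)$, where $d(t)\in\mathbb R^3$ is the current.

Index the horizontal and vertical planes by $i=2,3$, and put

$$(n_2,\omega_2,\alpha_2,\ell_2)=(v,r,\psi,-\epsilon_r/g_r),\qquad (n_3,\omega_3,\alpha_3,\ell_3)=(w,-q,-\theta,\epsilon_q/g_q).$$

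The input does not enter the derivative of $s_i=n_i+\ell_i\omega_i$, which is the transverse velocity of the centre of percussion.

**Assumption 1 (Vehicle).** The function $f$ is locally Lipschitz, $\ell_i>0$, and

$$\dot s_i=-a_i(u_r)n_{ir}-b_i(u_r)\omega_i-c_in_{ir}|n_{ir}|-\tilde c_i\omega_i|\omega_i|-k_i\sin\alpha_i, \tag{2}$$

where $n_{ir}$ is the relative sway or heave velocity and $a_i,b_i$ are $C^2$. Level cruise at speed $U>0$ in still water is an equilibrium with centred fins, and $a_i(U)>0$, $a_i(U)U>k_i$. The inputs lie in a box that is symmetric in $\tau_q$ and in $\tau_r$ and has the trim input in its interior.

Equation (2) contains the lift, Coriolis, cross-flow drag and restoring terms of a symmetric, neutrally buoyant hull; compare [6].

### 2.2 Error dynamics in normal form

The main results hold for a wider class. Let $y$ be the tracking error, and let $\tau(t)\in\mathcal U(t)$ now denote the deviation from the nominal input, with $\dim\tau=\dim y$. With $x=(y,\dot y,\zeta,\chi)$, consider

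$$\begin{aligned}
\ddot y&=F(t,x,d)+H(t,x)\tau,\\
\dot\zeta&=A(t)\zeta+B(t)y+Q(t,\dot y)+P(t)d+\Delta_u(t,x,d),\\
\dot\chi&=A_s(t)\chi+\Delta_s(t,x,d).
\end{aligned}\tag{3}$$

The states $\zeta$ and $\chi$ are the unstable and stable parts of the zero dynamics. Write

$$[x]=|\zeta|+|\chi|+|y|+|\dot y|^2,\qquad N=[x]+|d|.$$

**Assumption 2 (Regularity).** The following hold near $(x,d)=0$, uniformly in $t\ge0$.

- **(A1)** $F,H,\Delta_u,\Delta_s$ are continuous, and Lipschitz in $(x,d)$. Moreover $F(t,0,0)=0$, and $H,H^{-1}$ are bounded. The matrices $A,A_s,B,P$ are bounded and continuous, and $B$ is Lipschitz.
- **(A2)** $Q(t,s\xi)=s^2Q(t,\xi)$ for $s\ge0$, and $Q$ is bounded and Lipschitz on $[0,\infty)\times\{|\xi|\le1\}$.
- **(A3)** For $|x|,|d|\le\rho$,
$$|\Delta_u|\le\varpi(\rho)N,\qquad |\Delta_s|\le C(|y|+|\dot y|^2+|d|)+\varpi(\rho)N,$$
where $\varpi(\rho)\to0$ as $\rho\to0$.
- **(A4)** The acceleration set $K(t)=H(t,0)\,\mathcal U(t)$ is compact, convex and Lipschitz in $t$ for the Hausdorff distance. It lies between two fixed balls centred at $0$, the smaller of radius $k_0>0$.

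Let $\Phi$ be the transition matrix of $A$. A *costate* is a solution of $\dot\lambda=-A^\top\lambda$.

**Assumption 3 (Zero dynamics).** The system $\dot\chi=A_s\chi$ is uniformly exponentially stable, and $|\Phi(t,s)|\le Ce^{-c(s-t)}$ for $s\ge t$. Every costate satisfies
$$\int_t^\infty|B^\top\lambda|^2ds\ge c|\lambda(t)|^2\qquad\text{for all }t\ge0.$$

For a time-invariant plant, Assumption 3 says that $A_s$ and $-A$ are Hurwitz and that $(A,B)$ is controllable.

**Remark 1 (Origin of the form).** Take a smooth mechanical system with a square configuration output of relative degree two. Its remaining coordinates and unforced momenta obey an input-free equation $\dot\eta=f_0(t,\eta,y,\dot y,d)$. Subtracting $(\partial f_0/\partial\dot y)\,y$ from $\eta$ removes the term linear in $\dot y$. If the linearised zero dynamics have an exponential dichotomy, a bounded change of coordinates splits them as in (3) [22]. Then $Q$ is the second-order Taylor term in $\dot y$. Condition (A2) also admits nonsmooth drag such as $\xi|\xi|$.

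### 2.3 Control problem

A *causal controller* is any map from $d$ to a measurable input $\tau(t)\in\mathcal U(t)$ such that $\tau|_{[0,T]}$ depends only on $d|_{[0,T]}$. This includes every state or output feedback, and every observer-based design, even one that knows the present current exactly.

**Definition 1.** A level $\gamma>0$ is *achievable* if, for every $\rho>0$, there are $\delta>0$ and a causal controller such that, from $x(0)=0$,

$$\|x\|_\infty\le\rho,\qquad\|y\|_2\le\gamma\|d\|_2\qquad\text{for all }d\in\mathcal L_2\text{ with }\|d\|_\infty\le\delta.$$

**Problem 1.** Find the infimum $\gamma_*$ of the achievable levels.

## 3. Main Results

Assumptions 2 and 3 are in force in Sections 3.1–3.3.

### 3.1 The price of a mean force

A *pattern* for $K$ is a periodic function $\varphi$ with Lipschitz derivative and $\ddot\varphi\in K$ almost everywhere. Let $\langle\cdot\rangle$ denote the mean over a period. With $t$ frozen and $\varphi$ ranging over the nonzero patterns for $K(t)$, define

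$$\sigma(t,\lambda)=\sup_\varphi\frac{-\langle\lambda^\top Q(t,\dot\varphi)\rangle}{\langle|\varphi|^2\rangle^{1/2}},\qquad \Sigma(t,\lambda)=|B(t)^\top\lambda|^2+\sigma(t,\lambda)^2. \tag{4}$$

Thus $\sigma$ is the largest mean force against $\lambda$ per unit of RMS error. Put
$$j(t,\lambda;\varphi)=\big\langle|\varphi|^2+2\lambda^\top\big(B(t)\varphi+Q(t,\dot\varphi)\big)\big\rangle.$$

**Lemma 1 (Patterns).**

(a) $\sigma(t,\cdot)$ is convex and positively homogeneous of degree one. Moreover $0\le\sigma\le C|\lambda|$ and $|\sigma(t,\lambda)-\sigma(t',\lambda)|\le C|t-t'||\lambda|$. Replacing $K$ by $\Lambda K$ multiplies $\sigma$ by $\Lambda$.

(b) $\sigma(t,\lambda)=0$ if and only if $\lambda^\top Q(t,\xi)\ge0$ for all $\xi$.

(c) The infimum of $j(t,\lambda;\varphi)$ over the patterns for $K(t)$ is $-\Sigma(t,\lambda)$.

(d) For each $\varepsilon>0$ there are $\vartheta\in[\frac12,1)$ and a finite library of patterns with the following property. For every $t$ and every unit vector $\lambda$, some member satisfies $\ddot\varphi\in\vartheta K(t)$ and $j(t,\lambda;\varphi)\le-\Sigma(t,\lambda)+\varepsilon$.

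The proof is in Appendix A.

**Lemma 2 (Transfers).** Any two pairs $(y,\dot y)$ with $|y|+|\dot y|^2\le b$ can be joined by an arc of duration at most $C\sqrt b$ on which $|\ddot y|\le k_0/2$ and $|y|+|\dot y|^2\le Cb$.

*Proof.* The cubic interpolant of duration $T$ has $|y|\le C(b+T\sqrt b)$, $|\dot y|\le C(b/T+\sqrt b)$ and $|\ddot y|\le C(b/T^2+\sqrt b/T)$. Take $T$ to be a large fixed multiple of $\sqrt b$. ∎

### 3.2 Exact attenuation level

**Definition 2.** A *certificate of level* $\mu\ge0$ is a function $Y(t,\lambda)$ that is convex and positively homogeneous of degree two in $\lambda$, with $0\le Y\le C|\lambda|^2$, such that

$$Y(t_1,\lambda(t_1))-Y(t_2,\lambda(t_2))\le\int_{t_1}^{t_2}\big(\Sigma(t,\lambda)-\mu|P^\top\lambda|^2\big)dt \tag{5}$$

for every costate and all $0\le t_1\le t_2$.

**Theorem 1 (Exact attenuation level).**
$$\gamma_*^{-2}=\sup\{\mu:\text{ a certificate of level }\mu\text{ exists}\}. \tag{6}$$

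For a time-invariant plant, certificates independent of $t$ give the same supremum.

For each $\gamma>\gamma_*$, the state feedback of Section 4, which does not measure $d$, respects the input limits and gives

$$[x(t)]\le Ce^{-ct}[x(0)]+C\|d\|_\infty,\qquad \|y\|_2^2\le\gamma^2\|d\|_2^2+C[x(0)]^2 \tag{7}$$

whenever $[x(0)]$ and $\|d\|_\infty$ are sufficiently small.

The proof is in Appendix A.

**Remark 2 (Relation to the LMI).** Inequality (5) is linear in $(Y,\mu)$. For a time-invariant plant with $Q=0$ and $Y=\lambda^\top\mathsf Y\lambda$, it reads
$$A\mathsf Y+\mathsf YA^\top+\mu PP^\top\preceq BB^\top.$$
This is the $\mathcal H_\infty$ inequality for the zero dynamics, with $y$ as the control. The whole effect of the nonlinearity and the input limits is the term $\sigma^2$.

### 3.3 Break-even law and almost disturbance decoupling

Along the costate that equals $\lambda$ at time $t$, define

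$$\Gamma_B(t,\lambda)=\int_t^\infty|B^\top\lambda(s)|^2ds,\quad \Gamma_P(t,\lambda)=\int_t^\infty|P^\top\lambda(s)|^2ds,\quad \Gamma_Q(t,\lambda)=\int_t^\infty\sigma(s,\lambda(s))^2ds.$$

Put $\gamma_{\rm lin}^2=\sup_{t,\,\lambda\ne0}\Gamma_P/\Gamma_B$. Let $\gamma_*(\Lambda)$ be the optimum for the input set $\Lambda\,\mathcal U(t)$, where $\Lambda>0$ is the *authority*. The key condition is

$$\Gamma_Q(t,\lambda)\ge c|\lambda|^2\qquad\text{for all }t,\lambda. \tag{V}$$

**Theorem 2 (Break-even law).** Suppose $P\not\equiv0$.

(a) For all $\Lambda>0$,
$$\gamma_{\rm lin}^{-2}\ \le\ \gamma_*(\Lambda)^{-2}\ \le\ \inf_{\Gamma_P(t,\lambda)>0}\frac{\Gamma_B+\Lambda^2\Gamma_Q}{\Gamma_P}\ \le\ \gamma_{\rm lin}^{-2}+C\Lambda^2. \tag{8}$$
The middle inequality is an equality if $\dim\zeta=1$. If $Q=0$, then $\gamma_*=\gamma_{\rm lin}$, so $\gamma_{\rm lin}$ is the optimum of the linearised plant.

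(b) If (V) holds, then $\gamma_*(\Lambda)^{-2}\ge\gamma_{\rm lin}^{-2}+c\Lambda^2$ for all $\Lambda>0$.

(c) Suppose the disturbance reaches every unstable zero, in the sense that $\Gamma_P\ge c|\lambda|^2$. Then $\gamma_*(\Lambda)\to0$ as $\Lambda\to\infty$ if and only if (V) holds.

(d) For a time-invariant plant, (V) holds if and only if both of the following hold:

- $\lambda^\top Q(\cdot)$ takes both signs for every real eigenvector $\lambda$ of $A^\top$;
- $\lambda^\top Q(\cdot)\not\equiv0$ for every eigenvector $\lambda$ of $A^\top$ with a non-real eigenvalue.

*Proof.* (a) The quadratic form $Y_{\rm lin}=\Gamma_B-\gamma_{\rm lin}^{-2}\Gamma_P$ is nonnegative, so it is a certificate of level $\gamma_{\rm lin}^{-2}$.

For any certificate, letting $t_2\to\infty$ in (5) gives $\mu\Gamma_P\le\Gamma_B+\Lambda^2\Gamma_Q$. The last inequality in (8) follows from $\Gamma_Q\le C|\lambda|^2\le C\Gamma_B$.

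On the real line, a nonnegative function that is positively homogeneous of degree two is convex. Hence, if $\dim\zeta=1$, the function $\Gamma_B+\Lambda^2\Gamma_Q-\mu\Gamma_P$ is a certificate whenever it is nonnegative.

(b) Define the convex function
$$Y_1(t,\lambda)=\int_t^\infty e^{t-s}\sigma(s,\lambda(s))^2ds.$$
Costates decay uniformly, so the tail of $\Gamma_Q$ beyond a large fixed horizon is at most half the bound in (V). Hence $Y_1\ge c|\lambda|^2$. Along costates,
$$-\tfrac{d}{dt}Y_1=\sigma^2-Y_1\le\sigma^2-c|\lambda|^2. \tag{9}$$
Since $P$ is bounded, $Y_{\rm lin}+\Lambda^2Y_1$ is a certificate of level $\gamma_{\rm lin}^{-2}+c\Lambda^2$.

(c) Sufficiency is (b). If (V) fails, then $\Gamma_Q\to0$ along a sequence of times and unit vectors. The infimum in (8) is then bounded independently of $\Lambda$.

(d) The argument is that of Brammer's test [18]. By Lemma 1(b) and compactness, (V) fails exactly when the closed convex cone
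$$\mathcal Z=\{\lambda:\ (e^{-A^\top s}\lambda)^\top Q(\xi)\ge0\ \text{ for all }s\ge0\text{ and all }\xi\}$$
is nonzero. An eigenvector that violates the test gives a nonzero element of $\mathcal Z$, after a change of sign or on taking its real part.

Conversely, let $\mathcal Z\ne\{0\}$. If $\mathcal Z$ contains a line, then $\mathcal Z\cap-\mathcal Z$ is a nonzero $A^\top$-invariant subspace on which $\lambda^\top Q\equiv0$. Its complexification contains a violating eigenvector.

Otherwise $\mathcal Z$ is pointed. The invertible matrix $A^{-\top}=\int_0^\infty e^{-A^\top s}ds$ maps it into itself. Brouwer's theorem, applied on a compact base of $\mathcal Z$, gives a real eigenvector in $\mathcal Z$, and this eigenvector violates the test. ∎

**Corollary 1 (Small inputs obey the linear limit).** If Definition 1 also requires $\|\tau\|_\infty\le\rho$, no level below $\gamma_{\rm lin}$ is achievable.

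*Proof.* Such a level is achievable for every authority $\Lambda>0$. Let $\Lambda\to0$ in (8). The case $P\equiv0$ is trivial. ∎

Corollary 1 covers every smooth, locally exponentially stabilising feedback, including gain-scheduled ones. Under (V), and with $P\not\equiv0$, all such designs are strictly suboptimal.

In Definition 1, the disturbance bound $\delta$ may depend on $\Lambda$. The next result removes this dependence.

**Theorem 3 (Almost disturbance decoupling).** Suppose (V) holds. There are constants $\delta,C,\Lambda_0>0$ such that, for every $\Lambda\ge\Lambda_0$, a state feedback with $\tau\in\Lambda\,\mathcal U(t)$ gives

$$\|y\|_2\le\frac C\Lambda\|d\|_2,\qquad\|y\|_\infty\le\frac C\Lambda\|d\|_\infty,\qquad\sup_t\,[x(t)]\le C\|d\|_\infty,$$

from $x(0)=0$ and for all $\|d\|_\infty\le\delta$.

The proof is in Appendix A.

### 3.4 Optimal current rejection for the AUV

Let $y=p-(Ut,0,0)$, and evaluate $a_i,b_i$ and their derivatives at $U$. Let $z_i$ be the positive root of
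$$\ell_iz^2+(b_i-U)z-(a_iU-k_i)=0. \tag{10}$$
For $i=2,3$, define
$$Q_i(\xi)=L_i\,\xi_1\xi_i+D_i\,\xi_i|\xi_i|,\qquad L_i=\frac{b_i'}{\ell_i}-a_i',\qquad D_i=\frac{\tilde c_i}{\ell_i^2}-c_i. \tag{11}$$

The coefficient $L_i$ comes from the speed dependence of the lateral dynamics, which an LPV design treats as scheduling. The coefficient $D_i$ comes from cross-flow drag. Let $K$ be the box of accelerations $(g_u\tau_u,\epsilon_r\tau_r,\epsilon_q\tau_q)$ available about trim, and let $\sigma$ be given by (4).

**Theorem 4 (Level cruise).** Let Assumption 1 hold.

(a) The optimal gains from current to position error are
$$\gamma_{\rm lin}=\max_i\frac{a_i}{z_i(z_i+a_i)},\qquad
\gamma_*^2=\max_{\lambda\in\mathbb R^2\setminus\{0\}}\frac{\sum_ia_i^2\lambda_i^2}{\sum_iz_i^2(z_i+a_i)^2\lambda_i^2+\sigma(\lambda)^2}. \tag{12}$$

(b) $\gamma_*(\Lambda)\to0$ as $\Lambda\to\infty$ if and only if $(L_i,D_i)\ne(0,0)$ in both planes. In that case $\gamma_*<\gamma_{\rm lin}$ at every authority, and Theorem 3 applies.

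(c) If $D_2=D_3=0$ and $K=[-A_t,A_t]\times[-A_f,A_f]^2$, then
$$\gamma_*=\max_i\frac{a_i}{\sqrt{z_i^2(z_i+a_i)^2+L_i^2A_*^2}},\qquad A_*=\varkappa\,\frac{A_tA_f}{\sqrt{A_t^2+A_f^2}}. \tag{13}$$
Here $\varkappa\in[\sqrt{5/6},1]$ depends only on $A_t/A_f$, and $\varkappa=\sqrt{5/6}$ when $A_t=A_f$.

The proof is in Appendix A.

## 4. Implementation Form

Fix $\gamma>\gamma_*$ and a certificate $Y$ of level $\mu>\gamma^{-2}$.

By Assumption 3, the quadratic form $Y_0=\Gamma_B-\varepsilon_0\int_t^\infty|\lambda(s)|^2ds$ is uniformly positive definite for small $\varepsilon_0>0$. For small $\beta>0$, the function $\hat Y=(1-\beta)Y+\beta Y_0$ is therefore uniformly strongly convex. For some $\gamma_0<\gamma$ and $\varepsilon>0$, it satisfies

$$\hat Y(t_1,\lambda(t_1))-\hat Y(t_2,\lambda(t_2))\le\int_{t_1}^{t_2}\big(\Sigma-\gamma_0^{-2}|P^\top\lambda|^2-4\varepsilon|\lambda|^2\big)dt. \tag{14}$$

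Let $W(t,\zeta)=\max_\lambda\big(2\lambda^\top\zeta-\hat Y(t,\lambda)\big)$, with maximiser $\hat\lambda(t,\zeta)$. Take the library of Lemma 1(d) for this $\varepsilon$, a small sampling period $h$, and a gain $\kappa=h^{-2}$.

The controller generates a reference $\bar y$, started at $(\bar y,\dot{\bar y})(0)=(y,\dot y)(0)$. With $t_k=kh$ and $\zeta_k=\zeta(t_k)$, it acts on $I_k=[t_k,t_{k+1}]$ as follows.

1. Compute the costate $\lambda^k$ with $\lambda^k(t_{k+1})=\hat\lambda\big(t_{k+1},\Phi(t_{k+1},t_k)\zeta_k\big)$. Put $\lambda_k=\lambda^k(t_k)$ and $l_k=|\lambda_k|$.
2. Select the library pattern $\varphi$ for $(t_k,\lambda_k/l_k)$, and rescale it to $l_k\varphi(\cdot/\sqrt{l_k})$. This leaves its accelerations unchanged. If $l_k=0$, use the zero pattern.
3. Transfer $\bar y$ to the start of the rescaled pattern by Lemma 2, and let $\bar y$ follow the pattern until $t_{k+1}$.
4. With $e=y-\bar y$, apply
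$$\tau=H(t,x)^{-1}\big(\ddot{\bar y}-F(t,x,0)-\kappa^2e-2\kappa\dot e\big). \tag{15}$$

## 5. Example and Discussion

### 5.1 A minimal example

Consider
$$\ddot y=\tau\in[-\Lambda,\Lambda]^2,\qquad\dot\zeta=\zeta+y_2+\dot y_1\dot y_2+d.$$
Its linearisation has optimal gain $1$ for every $\Lambda$. By Theorem 2(a) and the constant computed for Theorem 4(c), the true small-signal optimum is
$$\gamma_*=\big(1+\tfrac5{12}\Lambda^2\big)^{-1/2}.$$

### 5.2 Synthesis of findings and certificate scope

Formula (13) identifies a break-even acceleration $z_i(z_i+a_i)/|L_i|$ in each plane. When $A_*$ is well below it, the zero dominates, and no controller improves appreciably on the linear optimum. When $A_*$ is well above it, the actuators dominate. Since $A_*\le A_f$, sufficiently weak fins put a vehicle in the first regime, and the theorem then certifies that linear design is nearly optimal.

The results are local and assume a known model. The feedback uses the full state. Its oscillation frequency grows like $l_k^{-1/2}$ as the amplitude falls, so the absence of rate limits matters. The converse needs neither state measurement nor fast actuators, since it covers every causal input history. Only position error is penalised, so the levels here are not comparable with the numerical LMI level in [1], whose output includes rates.

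## 6. Conclusion

For the relative-degree-two plants considered, the optimal small-signal attenuation depends on the unstable zeros, the forces quadratic in velocity and the input limits, and (6) gives it exactly. When the disturbance reaches every unstable zero, the zeros impose a floor independent of authority exactly when (V) fails. The corresponding limits for finite actuator bandwidth, noisy measurements and large currents remain open.

## Appendix A. Deferred proofs

### Proof of Lemma 1 (patterns)

(a) The function $\sigma$ is a supremum of linear functions of $\lambda$, and constant patterns contribute zero. Integration by parts gives
$$\langle|\dot\varphi|^2\rangle=-\langle\varphi^\top\ddot\varphi\rangle\le C\langle|\varphi|^2\rangle^{1/2}, \tag{A.1}$$
so $\sigma\le C|\lambda|$. The map $\varphi\mapsto\Lambda\varphi$ gives the scaling in $\Lambda$. By (A4) and (A2),
$$K(t')\subset(1+C|t-t'|)K(t),\qquad |Q(t,\xi)-Q(t',\xi)|\le C|t-t'||\xi|^2.$$
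Together with the scaling and (A.1), these give the Lipschitz bound.

(b) If $\lambda^\top Q\ge0$, then clearly $\sigma=0$. Suppose instead that $\lambda^\top Q(t,\xi)<0$ for some $\xi$. Use the velocity $\xi$ during a fraction $\beta$ of the period, and $-\beta\xi/(1-\beta)$ during the rest. This velocity has mean zero, and the mean of $\lambda^\top Q$ is $\beta\lambda^\top Q(t,\xi)+O(\beta^2)$, which is negative for small $\beta$. Mollify, integrate, and multiply by a small constant. The result is a pattern with positive ratio in (4).

(c) Write $\varphi=\bar\varphi+\varphi_0$, with $\bar\varphi$ constant and $\langle\varphi_0\rangle=0$. Minimising over $\bar\varphi$ contributes $-|B^\top\lambda|^2$. The remaining terms are at least
$$\langle|\varphi_0|^2\rangle-2\sigma\langle|\varphi_0|^2\rangle^{1/2}\ge-\sigma^2.$$
If $\sigma=0$, equality holds for $\varphi_0=0$. Otherwise choose $\varphi_0$ nearly optimal in (4), which is possible because removing the mean does not decrease a positive ratio. The rescaling $s\varphi_0(\cdot/\sqrt s)$ preserves the ratio and the accelerations. It allows us to set $\langle|\varphi_0|^2\rangle^{1/2}=\sigma$, so the bound is approached.

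(d) The data $\big(\lambda^\top B(t),\ \lambda^\top Q(t,\cdot)|_{|\xi|\le1},\ K(t)\big)$, for $t\ge0$ and $|\lambda|=1$, form a totally bounded set, by the Arzelà–Ascoli and Blaschke theorems. As in (a), $\Sigma$ is Lipschitz in these data.

We may assume $\varepsilon\le1$. Choose a finite $\eta$-net, and an $\varepsilon/2$-optimal pattern at each of its points. These patterns have $j\le1$, so (A.1) bounds $\langle|\varphi|^2+|\dot\varphi|^2\rangle$ independently of $\eta$.

Multiply each pattern by $1-C\eta$. For all data within $\eta$ of its net point, the new pattern has $\ddot\varphi\in(1-\eta)K(t)$, and $j$ has changed by $O(\eta)$. Take $\eta$ small and $\vartheta=1-\eta$. ∎

### A lower bound for arbitrary small motions

**Lemma 3.** Let $\delta_n,\varepsilon_n\to0$. Let $\ddot y_n\in(1+\varepsilon_n)K(t)$ almost everywhere, and suppose $m_n=|y_n|+|\dot y_n|^2$ satisfies $\|m_n\|_2\le C\delta_n$. Put $g_n=\big(By_n+Q(t,\dot y_n)\big)/\delta_n$. Then, for every $\lambda(\cdot)\in\mathcal L_2$,

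$$\liminf_n\Big(\delta_n^{-2}\|y_n\|_2^2+\int_0^\infty2\lambda^\top g_n\,dt\Big)\ge-\int_0^\infty\Sigma(t,\lambda(t))\,dt. \tag{A.2}$$

*Proof.* The sequence $g_n$ is bounded in $\mathcal L_2$, so both sides are continuous in $\lambda\in\mathcal L_2$. We may therefore take $\lambda$ to be a step function with compact support. Divide its support into intervals $I=[t_1,t_2]$ of length at most $h$ on which $\lambda$ is constant.

The set where $m_n>\delta_n^{0.9}$ has measure $O(\delta_n^{0.2})$. Hence there are subintervals $I_n\subset I$, with $|I\setminus I_n|\to0$, at both ends of which $m_n\le\delta_n^{0.9}$.

Use Lemma 2 to close $y_n|_{I_n}$ into a periodic function. For large $n$, this is a pattern for $(1+Ch)K(t_1)$. The closing arc has duration $O(\delta_n^{0.45})$, and on it $|y|+|\dot y|^2=O(\delta_n^{0.9})$.

Apply Lemma 1(a,c) with the vector $\delta_n\lambda$. The closing arc contributes $O(\delta_n^{2.25})=o(\delta_n^2)$ to the integral over a period. Dividing by $\delta_n^2$ gives

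$$\int_{I_n}\Big(\frac{|y_n|^2}{\delta_n^2}+\frac{2\lambda^\top\big(B(t_1)y_n+Q(t_1,\dot y_n)\big)}{\delta_n}\Big)dt\ge-(1+Ch)^2|I|\,\Sigma(t_1,\lambda)-o(1).$$

On $I\setminus I_n$, the first term of the integrand is nonnegative, and the second integrates to $o(1)$ by the Cauchy–Schwarz inequality.

Sum over $I$. Restoring the time dependence of $B$, $Q$ and $\Sigma$ costs $O(h)$ in total, uniformly in $n$. Let $n\to\infty$ and then $h\to0$. ∎

### Proof of Theorem 1, Part I (converse)

Let $\gamma$ be achievable. We construct a certificate of level $\gamma^{-2}$.

Take $\rho_n\to0$. Choose controllers and numbers $0<\delta_n\le\rho_n/n$ such that Definition 1 holds with $\rho_n$ for all disturbances bounded by $n\delta_n$. For a bounded, compactly supported $d$ and large $n$, apply the $n$th controller to the disturbance $\delta_nd$.

*Step 1 (size of the response).* By (A1) and (A4), $\ddot y\in(1+C\rho_n)K(t)$. Also $\|y\|_2\le\gamma\delta_n\|d\|_2$. Since $\dot y$ is bounded, $y(t)\to0$. Integration by parts gives
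$$\int_0^T|\dot y|^4dt\le o(1)+C\int_0^T|y||\dot y|^2dt\qquad(T\to\infty),$$
and hence $\||\dot y|^2\|_2\le C\|y\|_2$.

Because $\zeta$ is bounded, Assumption 3 gives
$$\zeta(t)=-\int_t^\infty\Phi(t,s)\big(By+Q+\delta_nPd+\Delta_u\big)ds. \tag{A.3}$$
Combine this with the forward formula for $\chi$. The bounded function $\eta=|\zeta|+|\chi|$ then satisfies
$$\eta\le k*\big(|y|+|\dot y|^2+\delta_n|d|+\varpi(\rho_n)\eta\big),\qquad k(t)=Ce^{-c|t|},$$
where signals are extended by zero to $t<0$.

For large $n$, $\varpi(\rho_n)\int k\le\frac12$. Iterating the inequality bounds $\eta$ by a series that converges in $\mathcal L_2$. Thus
$$\|N\|_2\le C\delta_n\|d\|_2,\qquad\|\Delta_u\|_2=o(\delta_n).$$

*Step 2 (a limit strategy).* Fix one free ultrafilter on $\mathbb N$. Let $g[d]$ be the weak $\mathcal L_2$ limit along it of the bounded sequence $g_n=(By+Q)/\delta_n$. The same ultrafilter is used for every $d$, so the map $d\mapsto g[d]$ is causal.

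For an interval $I$, define
$$J_I(g)=\sup_{\lambda\in\mathcal L_2(I)}\int_I\big(-2\lambda^\top g-\Sigma(t,\lambda)\big)dt.$$
This functional is additive over adjacent intervals and positively homogeneous of degree two. Taking $\lambda$ to be a small multiple of $-g$ shows that $J_I(g)\ge c\int_I|g|^2$.

Equation (A.3) at $t=0$ and Lemma 3 give
$$\int_0^\infty\Phi(0,s)\big(g[d]+Pd\big)ds=0,\qquad J_{[0,\infty)}(g[d])\le\gamma^2\|d\|_2^2. \tag{A.4}$$
In particular, $g[0]=0$.

*Step 3 (value function).* A *strategy from* $(t,\zeta)$ is a causal map from bounded, compactly supported $d$ on $[t,\infty)$ to $g\in\mathcal L_2[t,\infty)$, such that
$$\zeta+\int_t^\infty\Phi(t,s)(g+Pd)\,ds=0\qquad\text{for every }d.$$
Define
$$V(t,\zeta)=\inf_{\rm strategies}\ \sup_d\big(J_{[t,\infty)}(g)-\gamma^2\|d\|_2^2\big),$$
where the value $+\infty$ is allowed.

Rescaling strategies shows that $V$ is positively homogeneous of degree two. Taking $d=0$ shows that $V\ge c|\zeta|^2$.

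If $d$ vanishes on $[0,t]$, so does $g[d]$, by causality. Hence (A.4) supplies a strategy from $(t,0)$, and $V(t,0)=0$. It follows that
$$Y(t,\lambda)=\sup_\zeta\big(2\lambda^\top\zeta-V(t,\zeta)\big)$$
is convex and positively homogeneous of degree two, with $0\le Y\le C|\lambda|^2$. For a time-invariant plant, $V$ and $Y$ do not depend on $t$.

*Step 4 (the certificate inequality).* Fix a costate, an interval $I=[t_1,t_2]$, and $\zeta_1$ with $V(t_1,\zeta_1)<\infty$. Take an $\eta$-optimal strategy from $(t_1,\zeta_1)$.

Apply $d_0=\gamma^{-2}P^\top\lambda$ on $I$, and let $g_0$ be the response there. Let $\zeta_2$ be the value at $t_2$ of the solution of $\dot\zeta=A\zeta+g_0+Pd_0$ from $\zeta_1$. The responses to the continuations of $d_0$ form a strategy from $(t_2,\zeta_2)$. Therefore
$$V(t_1,\zeta_1)+\eta\ge J_I(g_0)-\gamma^{-2}\int_I|P^\top\lambda|^2dt+V(t_2,\zeta_2).$$
Since $\frac d{dt}(\lambda^\top\zeta)=\lambda^\top g_0+\gamma^{-2}|P^\top\lambda|^2$, we obtain
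$$2\lambda(t_1)^\top\zeta_1-V(t_1,\zeta_1)-\eta\le Y(t_2,\lambda(t_2))-\int_I2\lambda^\top g_0\,dt-J_I(g_0)-\gamma^{-2}\int_I|P^\top\lambda|^2dt.$$
By the definition of $J_I$, the two middle terms sum to at most $\int_I\Sigma\,dt$. Let $\eta\to0$ and take the supremum over $\zeta_1$. This gives (5) with $\mu=\gamma^{-2}$.

### Proof of Theorem 1, Part II (attainability)

We show that the controller of Section 4 gives (7) whenever a certificate of level $\mu>\gamma^{-2}$ exists. Constants $C$ may depend on $\hat Y$ and the library, but not on $k,h,\kappa$ or $\rho$.

Strong convexity and the quadratic bounds on $\hat Y$ give
$$c|\zeta|^2\le W\le C|\zeta|^2,\qquad c|\zeta|\le|\hat\lambda|\le C|\zeta|,$$
$$W(t,\zeta+\xi)\le W(t,\zeta)+2\hat\lambda(t,\zeta)^\top\xi+C|\xi|^2. \tag{A.5}$$
In particular, $l_k$ is comparable to $|\zeta_k|$, and $|\lambda^k-\lambda_k|\le Chl_k$ on $I_k$.

Put
$$m=|\bar y|+|\dot{\bar y}|^2,\quad m_k=m(t_k),\quad E=(\kappa e,\dot e),\quad M=|\zeta|+|\chi|+|E|+m.$$
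We work in the region $M,|d|\le\rho$, where $[x]\le CM$ and $|x|\le C\sqrt\rho$. Given $h$, choose $\rho\le h^6$ so small that the modulus in (A3) is at most $h$ in this region. Step 5 shows that the region is never left. In Steps 1–4, integrals are over $I_k$.

*Step 1 (input limits and generator).* The law (15) gives
$$H(t,0)\tau=\ddot{\bar y}+O(\sqrt\rho+\kappa\rho),\qquad\ddot{\bar y}\in(1+Ch)\vartheta K(t).$$
Thus $\tau\in\mathcal U(t)$ for small $h$.

The transfer and one period of the pattern each last at most $C\sqrt\rho\le Ch^3$. During the transfer $m\le C(m_k+l_k)$, and afterwards $m\le Cl_k$. Hence
$$\int m^2\le C(hl_k^2+h^3m_k^2),\qquad m_{k+1}\le Cl_k. \tag{A.6}$$

*Step 2 (unstable states).* By (A2) and (A3),
$$\dot\zeta=A\zeta+B\bar y+Q(t,\dot{\bar y})+Pd+\Delta,\qquad|\Delta|\le C|E|+Ch\big(|\zeta|+|\chi|+m+|d|\big).$$
Define
$$X_k=hl_k^2+\int(m^2+|d|^2),\qquad Z_k=\int(h^2|\chi|^2+|E|^2),\qquad\xi_k=\zeta_{k+1}-\Phi(t_{k+1},t_k)\zeta_k.$$
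Gronwall's and the Cauchy–Schwarz inequalities give
$$\int|\zeta|^2\le C(X_k+Z_k),\qquad\int|\Delta|^2\le C(h^2X_k+Z_k),\qquad|\xi_k|^2\le Ch(X_k+Z_k). \tag{A.7}$$

Write $W_k=W(t_k,\zeta_k)$. The product of a costate and a free solution is constant. So the choice of $\lambda^k$ and (14) yield
$$W\big(t_{k+1},\Phi(t_{k+1},t_k)\zeta_k\big)\le W_k+\int\big(\Sigma(t,\lambda^k)-\gamma_0^{-2}|P^\top\lambda^k|^2-4\varepsilon|\lambda^k|^2\big).$$
Variation of constants gives
$$\lambda^k(t_{k+1})^\top\xi_k=\int(\lambda^k)^\top\big(B\bar y+Q(t,\dot{\bar y})+Pd+\Delta\big).$$
Insert both relations in (A.5), and use
$$2(\lambda^k)^\top Pd\le\gamma_0^{-2}|P^\top\lambda^k|^2+\gamma_0^2|d|^2,\qquad 2(\lambda^k)^\top\Delta\le\varepsilon|\lambda^k|^2+C|\Delta|^2.$$
The result is
$$W_{k+1}-W_k+\int|\bar y|^2\le\mathcal I_k+\gamma_0^2\int|d|^2-3\varepsilon hl_k^2+C(hX_k+Z_k),$$
where
$$\mathcal I_k=\int\Big(|\bar y|^2+2(\lambda^k)^\top\big(B\bar y+Q(t,\dot{\bar y})\big)+\Sigma(t,\lambda^k)\Big).$$

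In $\mathcal I_k$, freeze $\lambda^k$, $B$, $Q$ and $\Sigma$ at $t_k$. The error is at most $ChX_k$. By Lemma 1(d), the complete periods then contribute at most $\varepsilon hl_k^2$. The transfer and the last incomplete period contribute at most $Ch^3(m_k^2+l_k^2)$. Therefore
$$W_{k+1}-W_k+\int|\bar y|^2\le\gamma_0^2\int|d|^2-2\varepsilon hl_k^2+C(hX_k+Z_k+h^3m_k^2). \tag{A.8}$$

*Step 3 (stable states).* Under (15),
$$\dot E=\kappa\begin{pmatrix}0&I\\-I&-2I\end{pmatrix}E+O(|d|),$$
and the displayed matrix is Hurwitz. Together with Assumption 3, this gives quadratic forms $S_E(E)$ and $S_\chi(t,\chi)$, comparable to $|E|^2$ and $|\chi|^2$, such that
$$\dot S_E\le-\kappa|E|^2+\frac C\kappa|d|^2,\qquad\dot S_\chi\le-|\chi|^2+C\big(m^2+|E|^2+|\zeta|^2+|d|^2\big). \tag{A.9}$$

*Step 4 (composite inequality).* Put
$$\mathcal V_k=W_k+h^2m_k^2+hS_\chi(t_k)+S_E(t_k).$$
Combine (A.6)–(A.9) with $|y|^2\le|\bar y|^2+hm^2+2|E|^2/h$. This gives

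$$\begin{aligned}
\mathcal V_{k+1}-\mathcal V_k+\int|y|^2\le{}&(\gamma_0^2+Ch)\int|d|^2-(2\varepsilon-Ch)hl_k^2-(1-Ch)h^2m_k^2\\
&-(1-Ch)h\int|\chi|^2-(\kappa-C/h)\int|E|^2.
\end{aligned}$$

Now fix $h$ small; from here on, constants may depend on it. For every $\kappa\ge h^{-2}$,
$$\mathcal V_{k+1}-\mathcal V_k+\int|y|^2\le\gamma^2\int|d|^2-c\,\mathcal D_k,\qquad\mathcal D_k=l_k^2+m_k^2+\int(|\chi|^2+|E|^2). \tag{A.10}$$

*Step 5 (stability and gain).* Integrate (A.9) from $t\in I_k$ to $t_{k+1}$, and average over $t$. With (A.6) and (A.7), this gives $\mathcal V_{k+1}\le C\big(\mathcal D_k+\int_{I_k}|d|^2\big)$. Hence (A.10) implies
$$(1+c)\mathcal V_{k+1}\le\mathcal V_k+C\int_{I_k}|d|^2.$$

Between samples, and up to any first exit from the region, Gronwall's inequality and (A.9) give $M(t)^2\le C\big(\mathcal V_k+\int_{t_k}^t|d|^2\big)$. Consequently
$$M(t)\le Ce^{-ct}M(0)+C\|d\|_\infty,\qquad M(0)=[x(0)].$$
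For small data the right-hand side is below $\rho$. Since $M$ is continuous, no exit occurs.

This proves the first bound in (7), and summing (A.10) proves the second. Thus $\gamma$ is achievable. Parts I and II together give (6). ∎

### Proof of Theorem 3 (almost disturbance decoupling)

Design the controller as if $B=0$, so that $\Sigma=\sigma^2$, using the unscaled sets $K(t)$. By (9), for small $\beta>0$ the function $\hat Y=Y_1+\beta|\lambda|^2$ is strongly convex and satisfies (14) for some finite $\gamma_0$ and some $\varepsilon>0$.

Take $\kappa=\Lambda\ge\Lambda_0:=h^{-2}$. Replace every arc $\varphi(t)$ of the generator, whether pattern or transfer, by $\varphi(\Lambda t)/\Lambda$. This preserves velocities, divides positions and durations by $\Lambda$, and multiplies accelerations by $\Lambda$.

Repeat Part II with $m=\Lambda|\bar y|+|\dot{\bar y}|^2$, and with $\Lambda\bar y$ and $\Lambda y$ in the cost. Four points need checking.

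1. The pattern averages are unchanged, and (A.6) still holds because the durations are shorter.
2. The omitted term satisfies $|B\bar y|\le Cm/\Lambda\le Chm$, so it can be included in $\Delta$.
3. We have $\Lambda|e|\le|E|$, so the bound on the cost in Step 4 holds for $\Lambda y$.
4. We have $H(t,0)\tau/\Lambda=\ddot{\bar y}/\Lambda+O(\sqrt\rho)$, so $\tau\in\Lambda\,\mathcal U(t)$.

All constants, including $h$ and $\rho$, are thus independent of $\Lambda$. Inequality (A.10) gives $\|\Lambda y\|_2\le C\|d\|_2$. Step 5 gives $\Lambda|y|+[x]\le CM\le C\|d\|_\infty$. ∎

### Proof of Theorem 4 (level cruise)

*Step 1 (normal form).* Use $(y,\dot y,\alpha_i,s_i)$ as coordinates near cruise, and let $N$ stand for $|y|+|\dot y|^2+|\alpha|+|s|+|d|$. Differentiating $\dot p$ in (1) gives the first line of (3), with acceleration set $K$.

From $(u,v,w)^\top=R^\top\big((U,0,0)^\top+\dot y\big)$ we get
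$$u_r=U+\dot y_1+O(N),\qquad n_i=\dot y_i-U\alpha_i+o(N),\qquad n_{ir}=n_i-d_i+o(N).$$
Moreover $\omega_i=(s_i-n_i)/\ell_i$ and $\dot\alpha_i=\omega_i+o(N)$. Substitute in (2), dropping the plane index on the coefficients:

$$\begin{aligned}
\dot\alpha_i&=(s_i+U\alpha_i-\dot y_i)/\ell+o(N),\\
\dot s_i&=-a(\dot y_i-U\alpha_i-d_i)-b(s_i+U\alpha_i-\dot y_i)/\ell-k\alpha_i+Q_i(\dot y)+o(N).
\end{aligned}$$

For either root $z$ of (10), the variable $\eta=s_i+(\ell z+b)\alpha_i+(z+a)y_i$ satisfies
$$\dot\eta=z\eta-z(z+a)y_i+Q_i(\dot y)+a\,d_i+o(N).$$
Since $aU>k$, one root is positive and one is negative. They define $\zeta_i$ and $\chi_i$.

Assumptions 2 and 3 therefore hold, with $A=\operatorname{diag}(z_2,z_3)$ and
$$|B^\top\lambda|^2=\sum_iz_i^2(z_i+a_i)^2\lambda_i^2,\qquad|P^\top\lambda|^2=\sum_ia_i^2\lambda_i^2.$$

*Step 2 (parts (a) and (b)).* Reflecting the $i$th component of a pattern changes the sign of $Q_i$ only, and $K$ is invariant under this reflection. Hence $\sigma$ is even in each $\lambda_i$.

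Average a time-independent certificate over the four sign changes. The result is a certificate that is convex and even in each $\lambda_i$, and so nondecreasing in each $|\lambda_i|$. Both $|\lambda_i|$ decrease along costates, so the left-hand side of (5) is nonnegative. Dividing by $t_2-t_1$ and letting $t_2\to t_1$ gives $\mu|P^\top\lambda|^2\le\Sigma(\lambda)$ for all $\lambda$.

Conversely, if this inequality holds, then $Y=0$ is a certificate. This proves the formula for $\gamma_*$ in (12). Setting $\sigma=0$ gives $\gamma_{\rm lin}$.

The function $\lambda^\top Q$ is odd in $(\xi_2,\xi_3)$, so it takes both signs unless it vanishes identically. It vanishes identically for some real eigenvector exactly when $Q_2\equiv0$ or $Q_3\equiv0$. Part (b) now follows from Theorem 2.

*Step 3 (part (c)).* Define
$$A_*=\sup\frac{\langle\dot\varphi_1\dot\varphi_2\rangle}{\langle\varphi_1^2+\varphi_2^2\rangle^{1/2}}\qquad\text{over patterns with }|\ddot\varphi_1|\le A_t,\ |\ddot\varphi_2|\le A_f.$$
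By scaling, $\varkappa$ in (13) depends only on $A_t/A_f$.

On the $i$th coordinate axis, $\sigma(\lambda)=A_*|L_i\lambda_i|$. For general $\lambda$, directing the lateral oscillation along $-(L_2\lambda_2,L_3\lambda_3)$ gives
$$\sigma(\lambda)^2\ge A_*^2\sum_iL_i^2\lambda_i^2.$$
So the maximum in (12) is attained on an axis, and this is (13).

Integration by parts bounds $\langle\dot\varphi_1\dot\varphi_2\rangle$ both by $A_t\langle\varphi_2^2\rangle^{1/2}$ and by $A_f\langle\varphi_1^2\rangle^{1/2}$. Hence $\varkappa\le1$.

Let $\phi$ equal $(1-t^2)/2$ on $[-1,1]$, extended by $\phi(t+2)=-\phi(t)$. Then $|\ddot\phi|=1$, $\langle\dot\phi^2\rangle=1/3$ and $\langle\phi^2\rangle=2/15$. The pattern $(A_t\phi,A_f\phi)$ gives $\varkappa\ge\sqrt{5/6}$.

Finally, let $A_t=A_f$, normalised to $1$, and put $\phi=(\varphi_1+\varphi_2)/2$. Then $\dot\varphi_1\dot\varphi_2\le\dot\phi^2$ and $\varphi_1^2+\varphi_2^2\ge2\phi^2$. It remains to prove
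$$\langle\dot\phi^2\rangle\le\sqrt{5/6}\,\langle\phi^2\rangle^{1/2}\qquad\text{whenever }|\ddot\phi|\le1.$$

Consider a maximal interval on which $\dot\phi\ne0$. Let $T$ be its duration, and let $\phi$ travel a distance $b^2$ on it. The speed at displacement $\xi$ from the midpoint of the travel is at most $\sqrt{b^2-2|\xi|}$. Integrating in $\xi$ gives
$$T\ge2b,\qquad\int\dot\phi^2dt\le\tfrac23b^3,\qquad\int\phi^2dt\ge\tfrac4{15}b^5.$$
Thus $\int\dot\phi^2dt\le\sqrt{5/6}\,\big(T\int\phi^2dt\big)^{1/2}$ on each such interval. Summing over a period with the Cauchy–Schwarz inequality completes the proof. ∎

## References

[1] M. Sabouri, Observer-assisted relative-velocity compensation with LPV-$\mathcal H_\infty$ robust correction for 3D trajectory tracking of underactuated non-minimum-phase AUVs under ocean currents, arXiv:2607.23653 (2026).

[2] J.-H. Li, 3D trajectory tracking of underactuated non-minimum phase underwater vehicles, *Automatica* 155 (2023) 111149.

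[3] J.-H. Li, PCT-based trajectory tracking for underactuated marine vessels, arXiv:2604.04537 (2026).

[4] J.-M. Godhavn, Nonlinear tracking of underactuated surface vessels, *Proc. 35th IEEE CDC* (1996) 975–980.

[5] L. Consolini, M. Tosques, A minimum phase output in the exact tracking problem for the nonminimum phase underactuated surface ship, *IEEE Trans. Automat. Control* 57 (2012).

[6] T. Prestero, *Verification of a Six-Degree of Freedom Simulation Model for the REMUS AUV*, Master's thesis, MIT (2001).

[7] G. Zames, B. A. Francis, Feedback, minimax sensitivity, and optimal robustness, *IEEE Trans. Automat. Control* 28 (1983).

[8] P. P. Khargonekar, K. Poolla, Uniformly optimal control of linear time-invariant plants: nonlinear time-varying controllers, *Systems Control Lett.* 6 (1986).

[9] A. J. van der Schaft, $L_2$-gain analysis of nonlinear systems and nonlinear state-feedback $H_\infty$ control, *IEEE Trans. Automat. Control* 37 (1992).

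[10] M. M. Seron, J. H. Braslavsky, P. V. Kokotović, D. Q. Mayne, Feedback limitations in nonlinear systems: from Bode integrals to cheap control, *IEEE Trans. Automat. Control* 44 (1999) 829–833.

[11] A. P. Aguiar, J. P. Hespanha, P. V. Kokotović, Performance limitations in reference tracking and path following for nonlinear systems, *Automatica* 44 (2008).

[12] A. Isidori, B. Schwartz, T. J. Tarn, Semiglobal $L_2$ performance bounds for disturbance attenuation in nonlinear systems, *IEEE Trans. Automat. Control* 44 (1999).

[13] A. Isidori, Global almost disturbance decoupling with stability for non minimum-phase single-input single-output nonlinear systems, *Systems Control Lett.* 28 (1996).

[14] F. Bullo, Averaging and vibrational control of mechanical systems, *SIAM J. Control Optim.* 41 (2002).

[15] S. Martínez, J. Cortés, F. Bullo, Analysis and design of oscillatory control systems, *IEEE Trans. Automat. Control* 48 (2003).

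[16] A. Bressan, F. Rampazzo, Moving constraints as stabilizing controls in classical mechanics, *Arch. Ration. Mech. Anal.* 196 (2010).

[17] W. Wang, Y. Tan, Y. Pu, Model-free output tracking of nonlinear systems via high-frequency dither, arXiv:2611.36968 (2026).

[18] R. F. Brammer, Controllability in linear autonomous systems with positive controllers, *SIAM J. Control* 10 (1972).

[19] V. Gaitsgory, Suboptimization of singularly perturbed control systems, *SIAM J. Control Optim.* 30 (1992).

[20] R. J. Elliott, N. J. Kalton, The existence of value in differential games, *Mem. Amer. Math. Soc.* 126 (1972).

[21] R. Goebel, A. R. Teel, T. Hu, Z. Lin, Conjugate convex Lyapunov functions for dual linear differential inclusions, *IEEE Trans. Automat. Control* 51 (2006).

[22] W. A. Coppel, *Dichotomies in Stability Theory*, Lecture Notes in Mathematics 629, Springer (1978).
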